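\documentclass[11pt,a4paper]{amsart}

\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NPSPACE}{\mathsf{NPSPACE}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\enc}[1]{\langle #1 \rangle}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\Conn}{\mathrm{Conn}}
\newcommand{\Fib}{\mathcal F}

\title{A Simpler Proof of Eventual Connectivity for Time-Bounded Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The programs of one length that print a string $x$ by a given deadline form a graph under single-bit flips.
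Myrisiotis (arXiv, 2026) constructed an adjunction-universal machine for which this graph is empty or connected, at every deadline, from a program length at most $2^{|x|+2}+1$ onward.
For that machine, connectivity of two given programs under a unary deadline is $\mathsf{PSPACE}$-complete, but polynomial-time decidable for each fixed $x$.
The same paper shows that, on every adjunction-universal machine, such a length threshold must be exponential for more than three quarters of the strings of each large length.
We give a simpler proof of all these statements.
The original construction colors the cube so that all color classes are connected and dominating.
Ours needs no such coloring: a path writes the output into a short register of the program and then steps into a subcube of programs that print this register.
This also lowers the diameter bound at program length $N$ from $2N+4$ to $N+\log_2N+4$.
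The lower bound follows from polynomial interpolation and a count of disjoint balls.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A string has many programs besides its shortest one, and one can ask whether any of them can be turned into any other, one bit at a time, without changing the output.
Myrisiotis \cite{Myr26} formalizes this question for a fixed machine.
The \emph{fiber} of a target $x$ at length $N$ and deadline $t$ is the subgraph of the $N$-dimensional cube induced by the programs that print $x$ within $t$ steps.
Call a number a \emph{threshold} for $x$ if, from that length onward, every fiber of $x$ at every deadline is empty or connected.

The machines of interest are \emph{adjunction-universal}: given a code of any machine $M$ followed by an unchanged input $z$, they compute $M(z)$ with polynomial overhead.
The three \emph{reference conditions} (Definition~\ref{def:reference}) also ask that a code of $M$ be accepted as auxiliary input.
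Adjunction is the obstacle to connectivity, because it lets an arbitrary $M$ dictate the outputs on a constant fraction of every large cube.
The main construction of \cite{Myr26} shows that all targets can nevertheless have thresholds.

\subsection{Our Results}

We reprove \cite[Theorem~1.3]{Myr26} in full, including its precise forms \cite[Theorems~5.2, 5.4 and~5.5, Corollaries~5.3 and~5.6]{Myr26}.

\begin{theorem}[Theorems~\ref{thm:connected}, \ref{thm:hard} and~\ref{thm:lower}, Corollary~\ref{cor:easy}]\label{thm:main}
Some machine satisfies the three reference conditions together with both of the following.
\begin{enumerate}
\item Every target $x$ has the threshold $N_x=2^{|x|+1}+|x|+3\le2^{|x|+2}+1$.
At each length $N\ge N_x$, a nonempty fiber of $x$ has diameter at most $N+\log_2N+4\le2N+4$.
The fastest length-$N$ programs for $x$ form a connected set, which every vertex of the fiber reaches in at most two flips inside the fiber.
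\item Given a target, a unary deadline and two programs, it is $\PSPACE$-complete to decide whether the programs are connected in the fiber.
For each fixed target the problem takes polynomial time.
\end{enumerate}
In the other direction, every adjunction-universal machine $V$ has a constant $c_V>0$ such that, for all large $m$, more than three quarters of the $m$-bit targets have no threshold below $2^{c_Vm-2}$.
\end{theorem}

The bounds in \cite{Myr26} are $2N+4$ for the diameter and three flips to the fastest programs.
Our counting lemma also recovers the fragmentation of almost all fibers at lengths $m+O_V(1)$ and $2m+3$ (Corollary~\ref{cor:linear}).

\subsection{Our Techniques}

Table~\ref{tab:compare} lists the parts of the original proof that we replace.

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}p{.14\linewidth}p{.46\linewidth}p{.33\linewidth}@{}}
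\toprule
Step & In \cite{Myr26} & Here\\
\midrule
Connectivity & A connected dominating coloring, from two syndromes and a selector (Lemma~5.1) & One syndrome, and one subcube per target\\[3pt]
Timing & Each subroutine written to follow a schedule that depends only on the length & One clock run in parallel\\[3pt]
Hardness & A parity-protected encoding, and a verifier whose target is sized against its own code & Doubled bits; the target is the program length\\[3pt]
Lower bound & Extension fields, rank completion, a spanning-tree tour, and a source told the length of its own code & Interpolation modulo a prime, disjoint balls, and a source without parameters\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\emph{Writing the target into the program.}}
We keep the outer design of \cite{Myr26}.
Programs have two mode bits, and mode $00$ runs a base machine after a delay.
In modes $01$ and $10$, a parity decides whether the program does the same or is a \emph{router}, which prints a syndrome.
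One flip then takes a simulating program in those modes to a router with the same output, provided that output is short.

The task is to connect the routers of one target to each other.
In \cite{Myr26} they print the same function of the remaining bits as mode $11$ does, so that function needs classes that are both dominating and connected.
We give these two jobs to different functions.
Routers ignore a register of logarithmic length, and mode $11$ prints that register.
A path through routers can therefore spell the target in the register and then enter mode $11$, where the programs for that target form a subcube.

\paragraph{\emph{A target that is too long for the register.}}
The register has fewer than $\log_2N$ bits, so it cannot hold $N$ itself.
Only simulating programs can print $N$ in binary, and we embed the solution graph of a formula in the fiber of this target.

\paragraph{\emph{Counting disjoint balls.}}
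As in \cite{Myr26}, the lower bound forces each target to have many distant programs and shows that the cube has no room to connect them.
We use the map $wa\mapsto a\oplus E(w)$, where $E(w)$ is the check part of a systematic code.
Every output of this map automatically has the same number of preimages.
The output length is read off as the excess of the input length over a perfect square, so nothing refers to its own code.

\subsection{Other Related Work}

We know of no earlier proof of the theorem other than that of \cite{Myr26}.
That one flip can set a Hamming syndrome to any value is the folklore solution of the coins-on-a-chessboard puzzle; see \cite{CKTV15} for its formulation as a coupon coloring.
Griggs \cite[Section~5]{Gri19} makes a dominating Hamming code connected by adding free coordinates and joining the pieces in a single layer.
Shaw \cite{Sha24} connects all syndrome classes at once through junction rows assigned to each class.
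Our register plays the role of their free coordinates.
Our case is easier, since nothing in mode $11$ has to be dominated and a whole layer can be given to one target.
We call its programs \emph{hubs}, after \cite[Lemma~6.1]{Myr26}, where subcubes serve a fixed finite set of targets at the cost of one header bit each.

The plan of reducing from \cite{GKMP09} behind a header that detects one flip, and the fixed-target algorithm, are from \cite{Myr26}.
Our code is a systematic Reed--Solomon code \cite{RS60}.
Parallel clocks, bit doubling, and disjoint balls as a lower bound for Steiner trees are standard devices.

\subsection{Open Problems}

Both constructions give thresholds $O(2^{|x|})$, while the exponent in the lower bound depends on the machine.

\begin{openproblem}
Is there an adjunction-universal machine with thresholds $O(2^{c|x|})$ for some $c<1$?
\end{openproblem}

\subsection{Paper Organization}

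Section~\ref{sec:prelim} fixes the model and states the outside results we use.
Section~\ref{sec:machine} builds the machine and proves parts (1) and (2) of Theorem~\ref{thm:main}.
Section~\ref{sec:lower} proves the lower bound.
No result of \cite{Myr26} is used in any proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Machines and Adjunction}

We use the model of \cite{Myr26}.
Machines are deterministic multitape Turing machines, with the program and an optional auxiliary string on read-only tapes.
We abbreviate $V(p,\eps)$ to $V(p)$.
A run diverges, halts with a binary string, or halts with the failure value $\bot$.
A step writes at most one output symbol, so printing $x$ takes at least $|x|$ steps.
The efficiency requirement of \cite{Myr26}, that $t$ steps can be simulated in time polynomial in $t$ and the input length, holds for every such machine.

Fix an injective encoding $\enc{\cdot}$ of machines and CNF formulas whose range is prefix-free and which can be computed, recognized and decoded in polynomial time.
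The encoding of \cite{Myr26} is one choice.
Say that a computation \emph{simulates} $M(z)$ if it diverges when $M(z)$ does, and otherwise has the same output.

\begin{definition}[The reference conditions]\label{def:reference}
The reference conditions on a machine $V$ are the following.
\begin{enumerate}
\item \emph{Onto:} every string is $V(p)$ for some $p$.
\item \emph{Simulation:} every machine $M$ has a code $\enc M_V$ such that $V(\enc M_Vz)$ simulates $M(z)$ for all $z$.
\item \emph{Interpretation:} every machine $M$ has a code $\enc M'_V$ such that $V(z,\enc M'_V)$ simulates $M(z)$ for all $z$.
\end{enumerate}
In (2) and (3), the code must be computable from $\enc M$ in polynomial time.
The running time must be bounded by one polynomial, independent of $M$, in $|z|$, the code length and the running time of $M(z)$.
A machine satisfying (1) and (2) is \emph{adjunction-universal}.
\end{definition}

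Let $I$ be the usual step-by-step interpreter, which on input $(z,\enc M)$ stores the configuration of $M(z)$ and looks up each transition in $\enc M$.
Each simulated step costs time polynomial in $|\enc M|$ and the size of the configuration, so $I$ satisfies (3) with the code $\enc M$.

\subsection{Fibers and Connectivity Queries}

\begin{definition}[Fibers]
The fiber $\Fib_V(x,N,t)$ has as vertices the programs $p\in\zo^N$ for which $V(p)$ halts with output $x$ within $t$ steps of $V$.
Two vertices are adjacent if they differ in exactly one bit.
The language $\Conn(V)$ consists of the tuples $(x,1^t,p,p')$ for which $p$ and $p'$ are vertices in the same component of $\Fib_V(x,|p|,t)$.
\end{definition}

We use Savitch's theorem $\NPSPACE=\PSPACE$ \cite{Sav70}, Bertrand's postulate that $(L,2L]$ contains a prime for every integer $L\ge1$, and the following result, which is also the starting point in \cite{Myr26}.

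\begin{fact}[{\cite[Theorem~2.9 and Section~3.3 of the arXiv version]{GKMP09}}]\label{fact:gkmp}
Given a CNF formula on $n\ge1$ variables and two satisfying assignments, it is $\PSPACE$-complete to decide whether single-bit flips lead from one to the other through satisfying assignments.
\end{fact}

\section{Eventual Connectivity and Uniform Hardness}\label{sec:machine}

\subsection{The Machine}

Let $A$ be any adjunction-universal machine, called the \emph{base machine}.
For $N\ge5$, let $k\ge1$ be the largest integer with $2^k+k+2\le N$.
Split a program of length $N$ into two mode bits and a \emph{body} $uv$, where
\[
|v|=k,\qquad |u|=N-k-2\ge2^k.
\]
Number the bits of $u$ from zero, and identify the integers $0\le i<2^k$ with $k$-bit strings.
The \emph{syndrome} of $u$ is the bitwise exclusive-or
\[
\sigma(u)=\bigoplus_{i<2^k,\ u_i=1}i\ \in\zo^k .
\]
Put $(\alpha(u),\beta(u))=(01,10)$ if $u$ has an even number of ones, and $(\alpha(u),\beta(u))=(10,01)$ otherwise.
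Decode $k$-bit strings by $\lambda(0^j1x)=x$ and $\lambda(0^k)=\bot$.
Thus each string of length less than $k$ is $\lambda(c)$ for exactly one $c\in\zo^k$.

On the empty auxiliary string, the outputs of our machine $V$ are
\begin{equation}\label{eq:machine}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{type}&\text{program}&\text{output}\\
\hline
\text{base}&00\,uv&A(uv)\\
\text{helper}&\alpha(u)\,uv&A(uv)\\
\text{router}&\beta(u)\,uv&\lambda(\sigma(u))\\
\text{hub}&11\,uv&\lambda(v).
\end{array}
\end{equation}
At lengths below five, $00z$ is a base program with body $z$ and output $A(z)$, and all other programs give $\bot$.

\begin{lemma}[Timing]\label{lem:timing}
The machine $V$ can be implemented so that it satisfies the three reference conditions and, for a polynomially bounded function $C$, programs of length $N$ have these exact running times:
\begin{enumerate}
\item $C(N)+|x|+1$ for a router or hub that prints the string $x$;
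\item $C(N)+T+2$ for a base or helper on whose body $A$ halts after $T$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
If the auxiliary string is nonempty, the first step passes control to $I$.
This gives interpretation.
Otherwise $V$ copies the program and $1^N$ to two work tapes, in one pass and one rewind, and then runs two routines simultaneously on disjoint tapes.

The first routine finds the type of the program.
It writes to a blank buffer tape either the body, for a base or helper, or the output, for a router or hub.
It then rewinds the buffer and idles.
Where the rules prescribe $\bot$ without running $A$, it halts $V$ with $\bot$ instead.
This work takes at most $P(N)$ steps, for some polynomial $P$ with natural coefficients.
The second routine is a clock that computes $1^{P(N)}$ from $1^N$.
Its running time depends only on $N$, is polynomially bounded, and is at least $P(N)$.
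Hence the clock stops at a time $C(N)$ when the buffer is ready.

A router or hub now copies the buffer to the output and halts on the first blank, which takes $|x|+1$ steps.
A base or helper waits two steps and then runs a built-in copy of $A$, step for step, with its own work tapes and with the buffer as program tape.
This gives the stated times.
Finally, $V(00z)$ simulates $A(z)$ for every $z$, with an additive polynomial overhead.
So $V$ is onto and has the simulation property with $\enc M_V=00\enc M_A$.
\end{proof}

\subsection{Connectivity at Every Deadline}

The connecting paths run down the rows of \eqref{eq:machine}.

\begin{theorem}[Eventual connectivity; previewed in Theorem~\ref{thm:main}]\label{thm:connected}
Let $x$ be a string and let $N\ge N_x=2^{|x|+1}+|x|+3$.
The fastest length-$N$ programs for $x$ on $V$ form a connected set $R$.
For every $t$, the fiber $\Fib_V(x,N,t)$ is empty or is connected with diameter at most $N+\log_2N+4$, and each of its vertices is within two of its edges of $R$.
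\end{theorem}

\begin{proof}
The bound on $N$ says that $k\ge|x|+1$, so $x=\lambda(c)$ for a unique $c\in\zo^k$.
Let $R$ be the set of routers and hubs that print $x$.
By Lemma~\ref{lem:timing} they all halt at the same time.
Every base or helper that prints $x$ halts later, since $A$ needs $T\ge|x|$ steps to do so.
Thus $R$ is the set of fastest programs for $x$, and a nonempty fiber contains all of $R$.
Consider the four types of vertex in such a fiber.

\begin{itemize}
\item The hubs are the programs $11\,uc$ with $u$ arbitrary.
They form a subcube of dimension $N-k-2$.
\item The routers are the programs $\beta(u)\,uv$ with $\sigma(u)=c$ and $v$ arbitrary.
Change $v$ to $c$ bit by bit, and then flip the zero in the mode.
This reaches the hub $11\,uc$ in at most $k+1$ flips within $R$.
\item From a helper $\alpha(u)\,uv$, flip bit number $\sigma(u)\oplus c$ of $u$.
The resulting string $u'$ has $\sigma(u')=c$ and the opposite parity, so $\alpha(u)=\beta(u')$.
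The new program is a router in $R$.
\item A base $00\,uv$ is adjacent to the helper $\alpha(u)\,uv$.
The two have the same output and running time, so that helper is also in the fiber.
\end{itemize}

The first two items show that $R$ is connected, and the last two that every vertex reaches $R$ in at most two flips.
Every vertex is within $k+3$ edges of the subcube of hubs, so the diameter is at most
\[
2(k+3)+(N-k-2)=N+k+4\le N+\log_2N+4.\qedhere
\]
\end{proof}

Since $|x|+2\le2^{|x|+1}$, we have $N_x\le2^{|x|+2}+1$, and part (1) of Theorem~\ref{thm:main} is proved.

\subsection{Fixed and Varying Targets}

\begin{corollary}[Fixed targets are easy; previewed in Theorem~\ref{thm:main}]\label{cor:easy}
Queries to $\Conn(V)$ of length $\ell$ with target $x$ are decidable in time $2^{2^{O(|x|)}}\ell^{O(1)}$, which is polynomial for each fixed $x$.
\end{corollary}

\begin{proof}
Check that the two programs have the same length $N$ and print $x$ by the deadline, and reject if not.
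If $N\ge N_x$, accept, by Theorem~\ref{thm:connected}.
Otherwise run all $2^N<2^{N_x}$ programs up to the deadline and search the fiber.
\end{proof}

For hardness we choose the base machine.
Let $\delta(o)$ be $\enc o$ with every bit written twice; these \emph{doubled codes} again form a prefix-free set.
Write $\bin(j)$ for the binary expansion of $j$, and define
\begin{equation}\label{eq:base}
A(w)=
\begin{cases}
I(z,\enc M)&\text{if $w=\delta(M)z$ for a machine $M$},\\
\bin(|w|+2)&\text{if $w=\delta(\varphi)z$ for a formula $\varphi$ and a satisfying assignment $z$},\\
\bot&\text{otherwise.}
\end{cases}
\end{equation}
Everything except the call to $I$ takes time polynomial in $|w|$.
So $A$ has the simulation property with $\enc M_A=\delta(M)$.
It is onto because it simulates the machine that copies its input.

\begin{theorem}[Uniform hardness; previewed in Theorem~\ref{thm:main}]\label{thm:hard}
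For the base machine \eqref{eq:base}, the language $\Conn(V)$ is $\PSPACE$-complete.
The reduction maps an instance of Fact~\ref{fact:gkmp} of length $L$ to a query whose target has length $O(\log(L+2))$.
\end{theorem}

\begin{proof}
For membership, guess a path one vertex at a time, test each vertex by running $V$ up to the unary deadline, and apply Savitch's theorem.

For hardness, take a formula $\varphi$ on $n$ variables with satisfying assignments $z_0,z_1$; invalid instances go to a fixed no-query.
Put
\[
h=\delta(\varphi),\qquad N=|h|+n+2\ge5,\qquad y=\bin(N).
\]
By Lemma~\ref{lem:timing}, all programs $00hz$ with $z$ satisfying $\varphi$ print $y$ by a deadline $t$ that is a fixed polynomial in $N$.
The reduction outputs $(y,1^t,00hz_0,00hz_1)$.
It runs in polynomial time, and $|y|=O(\log(L+2))$.
Prefixing $00h$ turns a path of satisfying assignments into a path in $\Fib_V(y,N,t)$.

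Conversely, $|y|>\log_2N>k$, so no router or hub prints $y$.
Hence every vertex of this fiber has a body $w$ with $A(w)=y$.
Flipping a bit of $h$ in a body $hz$ makes one of its doubled pairs unequal.
A doubled code that is a prefix of the new body would have to end before this pair, and so would be a proper prefix of $h$, which is impossible.
Therefore $A$ gives $\bot$ on the new body.
It follows that every body on a path from $00hz_0$ has the form $hz$, and $A(hz)=y$ forces $z$ to satisfy $\varphi$.
Along a path to $00hz_1$, consecutive assignments $z$ are equal or differ in one bit, so they connect $z_0$ to $z_1$.
\end{proof}

\section{Fragmentation Forced by Adjunction}\label{sec:lower}

In this section $V$ is an arbitrary machine, no longer the one built above.

\subsection{Separated Programs}

Say that a map $E:\zo^n\to\zo^m$ \emph{has distance $D$}, for a real $D>0$, if the $2^n$ concatenations $wE(w)$ are pairwise at Hamming distance at least $D$.

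\begin{lemma}[Systematic Reed--Solomon checks]\label{lem:code}
For all $n,m\ge1$ there is a map $E_{n,m}:\zo^n\to\zo^m$ of distance $m/(\log_2(n+m)+2)$, computable by one algorithm in time polynomial in $n+m$.
\end{lemma}

\begin{proof}
Let $q$ be the least prime above $n+m$, and put $s=\lceil\log_2q\rceil$ and $e=\lfloor m/s\rfloor$.
Bertrand's postulate gives $s\le\log_2(n+m)+2$.
For $w=w_1\cdots w_n$, interpolate the polynomial $f_w$ of degree less than $n$, modulo $q$, with $f_w(i)=w_i$ for $1\le i\le n$.
Let $E_{n,m}(w)$ list $f_w(n+1),\dots,f_w(n+e)$ in $s$ bits each, padded with zeros to length $m$.
If $w\ne w'$, then $f_w$ and $f_{w'}$ agree on at most $n-1$ of the distinct residues $1,\dots,n+e$.
They therefore differ on at least $e+1>m/s$ of them, and each contributes a differing bit.
\end{proof}

A target whose distant programs lie in few components must take far more than its share of the cube.

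\begin{lemma}[Disjoint balls]\label{lem:balls}
Let $n,m\ge1$, let $E:\zo^n\to\zo^m$ have distance $D$, let $h\in\zo^d$, and put $N=d+n+m$.
Suppose that $V(hwa)=a\oplus E(w)$ within $t_0$ steps for all $w\in\zo^n$ and $a\in\zo^m$.
Then all but a fraction $2^{d+2}/D$ of the targets $x\in\zo^m$ have the property that $\Fib_V(x,N,t)$ has more than $2^{n-1}$ components for every $t\ge t_0$.
\end{lemma}

\begin{proof}
Suppose that $\Fib_V(x,N,t)$ has at most $2^{n-1}$ components for some $t\ge t_0$.
It contains the $2^n$ \emph{terminals} $hw(x\oplus E(w))$, which are pairwise at distance at least $D$.
At most $2^{n-1}$ terminals are the only terminal in their component, so at least $2^{n-1}$ have a path to another terminal.
Such a path has a vertex at Hamming distance exactly $i$ from its start for each integer $0\le i<D/2$.
It thus has at least $D/2$ vertices in the open ball of radius $D/2$ around its start.
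These balls are disjoint, so at least $2^{n-2}D$ programs of length $N$ print $x$.
A program has at most one output, so there are at most $2^N/(2^{n-2}D)=2^m\cdot2^{d+2}/D$ such targets.
\end{proof}

\subsection{Exponential Thresholds Are Necessary}

\begin{theorem}[Fragmentation at exponential length; previewed in Theorem~\ref{thm:main}]\label{thm:lower}
Let $V$ be adjunction-universal.
There are a constant $c_V>0$ and a polynomial $Q$ such that every sufficiently large $m$ has a length $N$ with
\[
2^{c_Vm-2}\le N<2^{c_Vm}
\]
and the following property.
For more than three quarters of the targets $x\in\zo^m$, the fiber $\Fib_V(x,N,t)$ is nonempty and disconnected for all $t\ge Q(N)$.
In particular, every threshold for such a target exceeds $2^{c_Vm-2}$.
\end{theorem}

\begin{proof}
Define a polynomial-time machine $F$ as follows.
On an input of length $L$, it puts $n=\lfloor\sqrt L\rfloor^2$ and $m=L-n$, and gives $\bot$ if $m=0$.
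Otherwise it splits the input as $wa$ with $|w|=n$ and prints $a\oplus E_{n,m}(w)$.
Let $h=\enc F_V$, $d=|h|$ and $c_V=2^{-d-5}$.
The simulation property gives a polynomial $Q$ such that $V(hz)=F(z)$ within $Q(|hz|)$ steps whenever $F(z)$ is a string.

Given a large $m$, let $j$ be the largest integer with $d+j^2+m<2^{c_Vm}$, and put $N=d+j^2+m$.
As $m\to\infty$ we have $j^2/2^{c_Vm}\to1$, so eventually $N\ge2^{c_Vm-2}$ and $j\ge m$.
Then $j^2<j^2+m<(j+1)^2$, so on inputs of length $j^2+m$ the machine $F$ uses $n=j^2$ and this same $m$.
By Lemma~\ref{lem:code}, the map $E_{n,m}$ has distance $D=m/(c_Vm+2)$.
The exceptional fraction in Lemma~\ref{lem:balls} is therefore at most
\[
\frac{2^{d+2}(c_Vm+2)}{m}=\frac18+\frac{2^{d+3}}m<\frac14
\]
for large $m$.
Every other target has more than $2^{n-1}\ge1$ components at every deadline $t\ge Q(N)$, so any threshold for it exceeds $N$.
\end{proof}

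This completes the proof of Theorem~\ref{thm:main}.

\subsection{Linear Lengths}

The same two lemmas give parts (1) and (2) of \cite[Theorem~1.1]{Myr26}, which Theorem~\ref{thm:main} does not need.
The first machine below, and the unary prefix read by the second, are taken from that paper.

\begin{corollary}[Fragmentation at linear lengths]\label{cor:linear}
Let $V$ be adjunction-universal.
There are a constant $d$ and a polynomial $Q$ such that the following hold for all large $m$ and all $t\ge Q(m)$, with exceptional sets independent of $t$.
\begin{enumerate}
\item The fiber $\Fib_V(x,m+d+1,t)$ is nonempty for every $x\in\zo^m$, and disconnected for all but an $O_V(1/m)$ fraction of them.
\item The fiber $\Fib_V(x,2m+3,t)$ has at least $2^{m-O_V(1)}$ components for all but an $O_V((\log m)/m)$ fraction of the $x\in\zo^m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), let $h$ be the code of the machine $ba\mapsto a\oplus b^{|a|}$, where $b$ is a bit, and let $d=|h|$.
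The program $h0x$ prints $x$.
Apply Lemma~\ref{lem:balls} with $n=1$, $E(b)=b^m$ and $D=m+1$.

For (2), let $F'$ parse its input as $1^r0z$ and put $m=|z|/2+r-1$ and $n=|z|-m$.
If these are positive integers, it splits $z=wa$ with $|w|=n$ and prints $a\oplus E_{n,m}(w)$.
On all other inputs it gives $\bot$.
Now take $r=|\enc{F'}_V|$ and the prefix $\enc{F'}_V1^r0$, of constant length $2r+1$.
On programs of length $2m+3$ with this prefix, $F'$ recovers $m$ and uses $n=m+2-2r$.
Apply Lemmas~\ref{lem:code} and~\ref{lem:balls}, with $D=\Omega(m/\log m)$.

Both machines run in polynomial time, so the simulation property supplies $Q$.
\end{proof}

\end{document}
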